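# Resolving $S$ Pulses of Unknown Shape with Uncorrelated Amplitudes from About $\sqrt S$ Fourier Doublets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how few Fourier measurements per snapshot can resolve $S$ pulses of a common unknown shape, located in $[0,T)$ with separation $\Delta$. We assume uncorrelated Gaussian amplitudes, a known noise level, and a pulse spectrum without zeros at the sampled frequencies. For each such configuration, a random nonadaptive design of $\sqrt S$ doublets, up to logarithmic factors, recovers the locations modulo a common shift with high probability. The error has no bias term. The number of snapshots is polynomial in $S$, the ratio of the pulse powers and the inverse SNR, and polylogarithmic in $T/\Delta$. The offset $1/(2T)$ within a doublet plays an essential role. On the grid of spacing $1/T$, every design needs more than $S/4$ frequencies once the power ratio may be polynomial in $S$.**

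***Index Terms*—blind deconvolution, doublet sampling, self-calibration, sparse arrays**

## I. Introduction

We study the localization of $S$ pulses from multiple snapshots when their common shape is unknown and each sampled frequency is costly. Kalra and Lee [1], [2], extending the ESPRIT approach of Bresler and Delaney [3], proposed sampling in random doublets. One member of a doublet lies on the Nyquist grid of spacing $1/T$, and its partner lies $1/(2T)$ higher. Their guarantee requires $M\gtrsim S\ln M$ doublets and contains a bias caused by the variation of the pulse spectrum. In that work the partners supply the rotational invariance used by ESPRIT. We ask whether they also supply information that no economical design on the Nyquist grid can provide.

Going below $S$ measurements requires an assumption on the amplitudes, and the standard one is that they are uncorrelated. For a known pulse, nested arrays then identify $S$ locations from $O(\sqrt S)$ frequencies [4]. Lawrence et al. [5] combined such arrays with sparse Fourier hashing [6] to obtain stability for closely spaced on-grid locations. An unknown pulse acts as an unknown gain at each frequency, and such gains are classically estimated by comparing covariances of equal lag [7], [8]. Eldar, Liao and Tang [9] analyzed this method for at least $S+1$ consecutive frequencies, assuming a nonzero correlation at lag one. Algorithms and redundancy conditions for sparse arrays appear in [10], [11]. To our knowledge, none of this work gives a stability guarantee for arbitrary configurations with fewer than $S$ frequencies. The obstacle is that the correlations needed for calibration may vanish.

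Our aim is to remove this obstacle using the doublet grid. On that grid the correlation sequence is oversampled. We show that it then cannot be very small throughout a short random window, except with probability bounded away from one. A vanishing correlation can therefore be bypassed by a detour through such a window. The proof uses subharmonicity, in the spirit of lower bounds for Littlewood polynomials [12].

This paper makes three contributions. First, any set of frequencies on the doublet grid can be made self-calibrating at the cost of a polylogarithmic factor in size. Second, combining this with a variant of the hashing in [5], [6], we recover the locations from $\sqrt S$ doublets, up to logarithmic factors. Third, we prove that the Nyquist grid needs order $S$ frequencies when the power ratio is polynomial in $S$, and nearly $S^{2/3}$ for equal powers and polynomial aperture. Compared with [1], we use far fewer frequencies and no smoothness of the pulse spectrum, but we need uncorrelated amplitudes and more snapshots as a function of $S$.

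## II. Notation

We write $e(x)=e^{\mathrm j2\pi x}$, and $\|x\|$ is the distance from $x$ to $\mathbb Z$. The relation $a\lesssim b$ means $a\le Ca'$ with $a'=b$ and $C$ an absolute constant, and $a\asymp b$ means $a\lesssim b\lesssim a$. We fix a small absolute constant $c_0$ and then a large one $C_0$.

A delay of the pulse cannot be distinguished from a common shift of the locations. We therefore use the matching distance
$$\operatorname{md}_*(\mathcal T,\widehat{\mathcal T}):=\min_{s\in\mathbb R}\ \min_{\text{permutations }\varpi}\ \max_k|\tau_k+s-\widehat\tau_{\varpi(k)}|,$$
where differences are taken modulo $2T$.

## III. Perturbation analysis of self-calibration

The $l$th snapshot is $y_l(t)=\sum_kx_{k,l}\,g(t-\tau_k)$, with locations $\mathcal T=\{\tau_k\}\subset[0,T)$. Let $G$ be the Fourier transform of $g$ and let $\Gamma=1/(2T)$. We identify the frequency $n\Gamma$ with the integer $n$ and put $\theta_k=\Gamma\tau_k\in[0,1/2)$. The measurements are
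$$(\widehat{\boldsymbol Y})_{n,l}=G(n\Gamma)\sum_kx_{k,l}\,e(-n\theta_k)+Z_{n,l},\qquad n\in\Omega,\ l\in[L].$$
We make two assumptions.

**(A1)** There are between $1$ and $S$ pulses, separated by at least $\Delta$ modulo $T$, where $2\le S\le N:=T/\Delta$.

**(A2)** The variables $x_{k,l}\sim\mathcal{CN}(0,p_k)$ and $Z_{n,l}\sim\mathcal{CN}(0,\sigma^2)$ are independent. The level $\sigma$ is known, and $\max_kp_k\le\kappa\min_kp_k$.

Let $P=\sum_kp_k$ and $\mu_k=p_k/P$, so that $\mu_k\ge\mu_*:=1/(\kappa S)$. Suppose that $G$ has no zeros on $\Omega$, and let $u_n=G(n\Gamma)/|G(n\Gamma)|$. Subtracting $\sigma^2\boldsymbol I$ from the covariance of a snapshot and normalizing its diagonal to one gives
$$R(n,n')=u_n\overline{u_{n'}}\,r(n-n'),\qquad r(x):=\sum_k\mu_ke(-x\theta_k).\tag{1}$$
The same operations applied to $L^{-1}\widehat{\boldsymbol Y}\widehat{\boldsymbol Y}^{\mathsf H}$ give an estimate $\widehat R$.

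Redundancy calibration compares $R(n+d,n)$ with $R(d,0)$, which is useless if $r(d)=0$. For $S$ equispaced pulses of equal power, this happens at every even lag not divisible by $2S$. The following design avoids relying on any prescribed long lag.

Let $\mathcal A\subset\{0,\dots,2^J\}$, with $J\ge1$, be a nonempty set to be calibrated. Let $\mathcal K$ be the smallest set that contains $\mathcal A\cup\{0,1,2,4,\dots,2^J\}$ and is closed under deleting the lowest nonzero binary digit. For $\delta\in(0,1/2)$, put
$$w=\lceil C_0\ln(\kappa S)\rceil,\qquad V=\lceil10\ln(J/\delta)\rceil .$$
Draw $v_1,\dots,v_V$ independently from the centered Cauchy law of scale $wN$, conditioned on $|v_i|\le8wN$. Define windows $\mathcal W_i=\{n\in\mathbb Z:|n-v_i|\le4w\}$ and set
$$\Omega=\mathcal K+\big(\{0\}\cup\mathcal W_1\cup\dots\cup\mathcal W_V\big).\tag{2}$$

For $a,b$ in a common window, the *detour* from $n$ to $n+d$ is the path
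$$n\to n+a\to\cdots\to n+b\to n+d,$$
whose middle part consists of $|b-a|$ unit steps. For each $d\in\{1,2,4,\dots,2^{J-1}\}$, choose $(a,b)$ to maximize the smallest $|\widehat R(m',m)|$ over the links $m\to m'$ of the detour from $0$ to $d$. Using this pair, let $\widehat H(n,d)$ be the product of $\widehat R(m',m)/|\widehat R(m',m)|$ along the detour from $n$ to $n+d$.

Write each element of $\mathcal K\setminus\{0,1\}$ as $n+d$. For a power of two take $n=d$. Otherwise let $d$ be the smallest power of two in its binary expansion. The phases are estimated recursively by
$$\widehat u_0=\widehat u_1=1,\qquad \widehat u_{n+d}=\widehat u_n\,\widehat u_d\,\widehat H(n,d)\,\overline{\widehat H(0,d)}.\tag{3}$$
The next proposition bounds the propagation of covariance errors through (3).

**Proposition III.1.** *Assume (A1) and (A2). The set $\Omega$ in (2) lies in an interval of length $2^J+O(wN)$ and satisfies*
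$$|\Omega|\lesssim|\mathcal A|\,Jw\ln(J/\delta).$$
*With probability at least $1-\delta$ over the windows, the following holds for every $G$ without zeros on $\Omega$. If*
$$\max_{n,n'\in\Omega}|\widehat R(n,n')-R(n,n')|\le\varepsilon\le\frac{\mu_*^{5/2}}{240w},$$
*then there is $s\in\mathbb R$ such that*
$$\max_{n\in\mathcal A}\big|\widehat u_n-\overline{u_0}\,u_n\,e(ns)\big|\lesssim Jw^2(\kappa S)^{5/2}\varepsilon .$$

The constant phase and the linear phase $e(ns)$ are the unavoidable ambiguities. The magnitudes of $G$ can be read from the diagonal of the covariance, up to a common factor. Thus the number of frequencies needed to estimate the pulse spectrum on a prescribed set grows only logarithmically with the number of pulses. All proofs are in the appendix.

## IV. Recovery from about $\sqrt S$ doublets

We now apply Proposition III.1 to a set $\mathcal A$ made of short random progressions. Let $B=\lceil C_0\sqrt S\rceil$, and let $Q$ be the least integer with $Q\ge C_0$ and $BQ\ge C_0N$. Put
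$$A=w(B-1),\qquad W=4AQ\asymp wN,\qquad J=\lceil\log_2W\rceil .$$
Let $I$ be the least odd integer above $C_0\ln(N/\delta)$. For $i\in[I]$, draw $(q_i,q_i')$ independently and uniformly from the coprime integer pairs in $[3Q,4Q)\times[Q,2Q)$. Set
$$\mathcal A=\{aq_i,\ aq_i':0\le a\le A,\ i\in[I]\},$$
and form (2) with $\delta/2$ in place of $\delta$.

The form of (1) is preserved under integer translations of the design. We may therefore translate it to nonnegative frequencies and complete each frequency to a doublet $\{2m\Gamma,(2m+1)\Gamma\}$. This gives $\Omega=\Omega_1\cup(\Omega_1+\Gamma)$ as in [1]. We keep the untranslated labels below.

Let $F(x)=B^{-1}\sum_{a=0}^{B-1}e(ax)$ and write $F(x)^w=\sum_{a=0}^Af_ae(ax)$. Define
$$\Psi_i(x)=F(q_ix)^w\,\overline{F(q_i'x)}^{\,w},$$
$$U_i(t)=\sum_{a,b=0}^Af_af_b\,\overline{\widehat u_{aq_i}}\,\widehat u_{bq_i'}\,\widehat R(aq_i,bq_i')\,e\big((aq_i-bq_i')t\big).$$
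After calibration, the estimator has two stages.

*Detection.* Let $\zeta=c_0/w^2$ and $\Delta_0=4/(BQ)$. Evaluate $U(t)=\operatorname{median}_i|U_i(t)|$ at $\lceil W/\zeta\rceil$ equispaced points of $\mathbb R/\mathbb Z$. Group the points with $U(t)>\mu_*/2$ by joining those within $2\Delta_0$ of each other. Let $t_k$ maximize $U$ in the $k$th group, and let $\widehat\mu_k=U(t_k)$.

*Refinement.* Repeat the following $\lceil\log_2L\rceil$ times. Compute $U_{ik}=U_i(t_k)-\sum_{m\ne k}\widehat\mu_m\Psi_i(t_k-t_m)$, and update all $k$ simultaneously by
$$t_k\leftarrow t_k-\operatorname*{median}_i\frac{\arg U_{ik}}{\pi A(q_i-q_i')},\qquad\widehat\mu_k\leftarrow\operatorname*{median}_i|U_{ik}|.\tag{4}$$
The output is $\widehat{\mathcal T}=\{t_k/\Gamma\}$.

**Theorem IV.1.** *Fix locations and powers satisfying (A1) and (A2), and let $\lambda=\ln(\kappa N/\delta)$. The design above depends only on $S,\kappa,N,\delta$. It selects $M$ doublets from a grid of $2\widetilde M$ frequencies, where*
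$$M\lesssim\sqrt S\,\lambda^5,\qquad\widetilde M\lesssim\frac T\Delta\ln(\kappa S).$$
*With probability at least $1-\delta$ over the design, the following holds for every pulse with $G_{\Omega,\min}:=\min_{\omega\in\Omega}|G(\omega)|>0$. Let $\nu=\sigma^2/(PG_{\Omega,\min}^2)$. If*
$$L\ge C_1(1+\nu)^2(\kappa S)^7\lambda^{11}\tag{5}$$
*for a sufficiently large absolute constant $C_1$, then with probability at least $1-\delta$ over the amplitudes and noise, the estimator finds the correct number of pulses and*
$$\operatorname{md}_*(\mathcal T,\widehat{\mathcal T})\lesssim\Delta\,(1+\nu)\sqrt{\frac{(\kappa S)^7\lambda^5}{L}}.\tag{6}$$
*Its running time is polynomial in $N$, $L$ and $\lambda$.*

**Remark IV.2.** As in [1], the guarantee holds for each fixed configuration. Unlike in [1], the doublets are not selected independently. We have not optimized the constants or the exponents in (5).

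The pulse enters (6) only through $G_{\Omega,\min}$. Its width, its largest spectral value and the mismatch $G(\omega+\Gamma)-G(\omega)$ play no role, and the error tends to zero for a fixed successful design. Moreover, at fixed $\nu$, an error below $\Delta/10$ requires both $M$ and $L$ to grow only polylogarithmically in $T/\Delta$.

## V. Lower bounds

We first show that the result fails without the partners. Call two configurations, with their powers, *indistinguishable on $\Omega$* if they produce the same law of $\widehat{\boldsymbol Y}$ for every $L$ and $\sigma$, for suitable pulses with $|G|=1$ on $\Omega$.

**Theorem V.1.** *Let $\Omega\subset\frac1T\mathbb Z$.*

*(a) For $S\ge4$ there are two configurations of exactly $S$ pulses, with $\Delta=T/(S+2)$, $\kappa\le(S+2)^8$ and mutual distance $\operatorname{md}_*\ge\Delta/2$, that are indistinguishable on every such $\Omega$ with $|\Omega|\le S/4$.*

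*(b) There is an absolute $c>0$ such that the following holds for large $S$ and $\widetilde M\ge2$. If $\Omega\subset[0,\widetilde M/T]$ and $|\Omega|\le c(S/\ln\widetilde M)^{2/3}$, then two configurations of at most $S$ pulses, with equal powers, separation at least $\Delta=T/S^2$ and mutual distance $\operatorname{md}_*\ge\Delta/2$, are indistinguishable on $\Omega$.*

For both classes and fixed $\delta$, Theorem IV.1 uses $O(\sqrt S\ln^5S)$ doublets with $\widetilde M$ polynomial in $S$. For a known pulse, $O(\sqrt S)$ frequencies on the Nyquist grid suffice for identification [4]. The loss therefore comes from combining an unknown pulse with that grid.

**Remark V.2.** Part (a) also rules out random and adaptive designs. For calibration alone the gap is larger. Determining $G$ at the three frequencies $0,1/T,S/T$, up to a constant and a linear phase, can require $S$ frequencies on the Nyquist grid, even with $\kappa\le3$. Proposition III.1 uses polylogarithmically many.

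Finally, the exponent $1/2$ in Theorem IV.1 cannot be lowered on any grid.

**Proposition V.3.** *Let $\Omega\subset\mathbb R$ satisfy $|\Omega|(|\Omega|-1)<S-1$. Let $G\equiv1$ and $p_k=1$. Then any estimator is consistent in $\operatorname{md}_*$, as $L\to\infty$, only for a Lebesgue-null set of configurations $0=\tau_1<\dots<\tau_S<T$.*

## VI. Conclusion

With uncorrelated Gaussian amplitudes, pulses of unknown shape can be resolved from about $\sqrt S$ frequencies on the doublet grid, while the Nyquist grid needs order $S$ in the worst case. We have not determined the optimal number of snapshots, or whether one design of this size can serve all configurations at once. It also remains open whether independently selected doublets admit an efficient estimator when $M\ll S$.

## Appendix

### A. Proof of Proposition III.1

**Lemma A.1.** *Let $h(x)=\sum_kh_ke(\xi_kx)$, where $\sum_k|h_k|\le1$ and the $\xi_k$ lie in an interval of length $1/2$.*

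*(i) Suppose that $|h_1|\ge\rho>0$ and $\xi_k\ge\xi_1+\gamma$ for $k\ne1$. Let $v$ be centered Cauchy of scale $y$, with $2\pi y\gamma\ge\ln(2/\rho)$. Then $\mathbb P(|h(v)|<(\rho/2)^\beta)\le1/\beta$ for all $\beta>1$.*

*(ii) For every real $x$,*
$$|h(x)|\le(4w+1)\max_{n\in\mathbb Z,\,|n-x|\le2w}|h(n)|+\pi^{-w}.$$

*Proof.* (i) The function $f(z)=e(-\xi_1z)h(z)$ is entire and bounded by one in the upper half-plane. Also $|f(\mathrm jy)|\ge\rho-e^{-2\pi y\gamma}\ge\rho/2$. For a bounded analytic function, $\ln|f(\mathrm jy)|$ is at most the Poisson integral of the boundary values of $\ln|f|$ [13, Ch. II]. The Poisson kernel at $\mathrm jy$ is the density of $v$. Hence the nonnegative variable $\ln(1/|h(v)|)$ has mean at most $\ln(2/\rho)$, and Markov's inequality applies.

(ii) After modulation we may assume $|\xi_k|\le1/4$. Let $\phi(x)=\operatorname{sinc}(x)\operatorname{sinc}(x/(2w))^w$, where $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Its Fourier transform equals one on $[-1/4,1/4]$ and vanishes outside $(-3/4,3/4)$. Poisson summation gives $h(x)=\sum_nh(n)\phi(x-n)$. We have $|\phi|\le1$ and $|\phi(t)|\le\pi^{-w-1}(2w)^w|t|^{-w-1}$. The second bound shows that the terms with $|n-x|>2w$ contribute at most $\pi^{-w}$. ∎

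**Lemma A.2.** *Let $\vartheta=\mu_*^{5/2}/(60w)$ and fix $d\in\mathbb Z$. With probability at least $1/10$, a random window contains $a,b$ such that $|r|\ge\vartheta$ at every lag of the corresponding detour from $0$ to $d$.*

*Proof.* First let $v$ be Cauchy of scale $wN$ without conditioning. The choice of $w$ gives $\pi w\ge\ln(2/\mu_*^2)$ and $\pi^{-w}\le\mu_*^{5/2}/12$. By Lemma A.1(ii), whenever $|h(x)|\ge\mu_*^{5/2}/6$, some integer $n$ within $2w$ of $x$ has $|h(n)|\ge\vartheta$. By (A1), the $\theta_k$ are separated by $1/(2N)$ modulo $1/2$.

*Case 1: some $\theta_k$ lies in $(1/16,7/16)$.* Every $\sin(2\pi\theta_k)$ is nonnegative, so $|r(\pm1)|\ge\mu_*\sin(\pi/8)\ge\vartheta$. Apply Lemma A.1(i) to $r(x)$ and to $r(d-x)$, with $\rho=\mu_*$, $\gamma=1/(2N)$ and $\beta=5/2$. With probability at least $1/5$, both have modulus at least $\mu_*^{5/2}/6$ at $v$. The window then contains $a,b$ with $|r(a)|\ge\vartheta$ and $|r(d-b)|\ge\vartheta$.

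*Case 2: no $\theta_k$ lies in $(1/16,7/16)$.* Let $\tilde\theta_k\in[-1/16,1/16]$ be congruent to $\theta_k$ modulo $1/2$, and put
$$h(x)=\sum_{k,m}\mu_k\mu_m\,e(-d\theta_m)\,e\big(2x(\tilde\theta_m-\tilde\theta_k)\big).$$
For integers $n$ we have $h(n)=r(2n)r(d-2n)$. The frequencies of $h$ lie in $[-1/4,1/4]$. The smallest comes from a single pair $(k,m)$, has a coefficient of modulus at least $\mu_*^2$, and is at least $1/N$ below the others.

Apply Lemma A.1(i) to $v/2$ with $\beta=5/4$. With probability at least $1/5$, $|h(v/2)|\ge\mu_*^{5/2}/6$. The window then contains an even $a$ with $|r(a)r(d-a)|\ge\vartheta$. Since $|r|\le1$, we may take $b=a$.

In both cases, conditioning lowers the success probability by at most $\mathbb P(|v|>8wN)<0.08$. ∎

By Lemma A.2, all $J$ steps $d$ have such a detour, except with probability $Je^{-V/10}\le\delta$. Assume that they do. Since $\varepsilon\le\vartheta/4$, each selected detour has $|r|\ge\vartheta-2\varepsilon\ge\vartheta/2$ at all of its lags. These lags do not depend on the starting point $n$.

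The phase of each link is therefore estimated within $\arcsin(2\varepsilon/\vartheta)\le\pi\varepsilon/\vartheta$. A detour has at most $8w+2$ links, and the factors $u_m$ in (1) telescope. Thus
$$\widehat H(n,d)=u_{n+d}\overline{u_n}\,\gamma_d\,e(\eta_{n,d}),\qquad|\eta_{n,d}|\le\eta:=5w\varepsilon/\vartheta,$$
where $\gamma_d$ is unimodular and independent of $n$. With $\chi_n=\widehat u_nu_0/u_n$, each use of (3) gives
$$\chi_{n+d}=\chi_n\chi_d\,e(\eta_{n,d}-\eta_{0,d}).\tag{7}$$

Choose real numbers $\alpha_i$ with $\chi_{2^i}=e(\alpha_i)$ and $|\alpha_{i+1}-2\alpha_i|\le2\eta$. Put $s=2^{-J}\alpha_J$. Then
$$|\alpha_i-2^is|\le\sum_{m=i}^{J-1}2^{i-m-1}|\alpha_{m+1}-2\alpha_m|\le2\eta .$$
Every $n\in\mathcal K$ has at most $J$ nonzero binary digits, so (7) gives $|\chi_n-e(ns)|\le2\pi\cdot4J\eta$. This is the claimed error bound.

The size bound follows from $|\mathcal K|\le J|\mathcal A|+J+2$ and $|\mathcal W_i|\le8w+1$. The length bound follows from $|v_i|\le8wN$. ∎

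### B. Proof of Theorem IV.1

Each of $w,I,J,V$ is $O(\lambda)$, and $|\mathcal A|\lesssim Iw\sqrt S$. Proposition III.1 gives the bounds on $M$ and $\widetilde M$. The running time is evident from the description of the estimator.

*Step 1: hashing.* We claim that if $\|x\|\ge3/(BQ)$, then
$$\mathbb P\big(\|q_ix\|<3/B\text{ and }\|q_i'x\|<3/B\big)\le2(144/B)^2.\tag{8}$$
The number of admissible coprime pairs is at least $Q^2-\sum_{p<2Q}(Q/p+1)^2\ge Q^2/2$. Here the sum is over primes, $\sum_pp^{-2}<0.46$, and $Q\ge C_0$.

Consider the points of the determinant-one lattice $\{(n,nx-m):n,m\in\mathbb Z\}$ in the rectangle $[-4Q,4Q]\times(-3/B,3/B)$. If they span the plane, their convex hull is a symmetric lattice polygon of area $\alpha\ge2$. By Pick's theorem they number at most $2\alpha+2\le3\alpha\le144Q/B$, and (8) follows.

Otherwise they are all multiples of a primitive vector $(n_0,\xi)$ with $n_0\ge0$. The event in (8) would force $n_0=1$ by coprimality. Then $\|x\|\le|\xi|<3/(Bq_i)$, a contradiction. This proves (8).

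Call $i$ *clean at $t$* if
$$\max\big(\|q_i(t-\theta_k)\|,\|q_i'(t-\theta_k)\|\big)\ge2/B\quad\text{whenever }\|t-\theta_k\|\ge\Delta_0.$$
At each of $4BQ$ equispaced points, consider the stronger condition with $3/B$ and $3/(BQ)$ in place of $2/B$ and $\Delta_0$. By (8), it fails for a given $i$ with probability at most $2S(144/B)^2\le1/4$. By Hoeffding's inequality, it holds for a majority of indices at every such point, except with probability $4BQe^{-I/8}\le\delta/2$.

Since $q_i,q_i'<4Q$, rounding to the nearest point shows that *at every $t$ a majority of the indices are clean*. This property survives any common shift of the $\theta_k$. Fix a design for which it and the event of Proposition III.1 both hold.

*Step 2: calibration.* Let $\Sigma$ be the covariance of a snapshot. Bernstein's inequality for products of Gaussian variables [14, Sec. 2.8] and a union bound give the following. With probability at least $1-\delta$, every entry of the sample covariance has error $O\big(\sqrt{\Sigma_{nn}\Sigma_{n'n'}\lambda/L}\big)$.

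Since $\Sigma_{nn}\le(1+\nu)P|G(n\Gamma)|^2$, Proposition III.1 applies under (5) with $\varepsilon\asymp(1+\nu)\sqrt{\lambda/L}$. Rename $\theta_k+s$ as $\theta_k$. The $f_a$ are nonnegative and sum to one, so for all $i$ and $t$,
$$\Big|U_i(t)-\sum_k\mu_k\Psi_i(t-\theta_k)\Big|\le\varepsilon',\qquad\varepsilon'\asymp Jw^2(\kappa S)^{5/2}\varepsilon .\tag{9}$$
By (5) and the choice of $w$, we have $2^{-w}+\varepsilon'\le\zeta\mu_*$.

The bounds $|F(x)|\le\min(1,1/(2B\|x\|))$ and $|F'|\le\pi(B-1)$ give $|\Psi_i|\le1$ and $|\Psi_i'|\le5W$ everywhere. They also give
$$|\Psi_i(x)|\le2^{-w},\quad|\Psi_i'(x)|\le10W2^{-w}\quad\text{if }\max(\|q_ix\|,\|q_i'x\|)\ge1/B.\tag{10}$$
Below we repeatedly use that an interval containing a majority of the values contains their median.

*Step 3: detection.* The nodes $\theta_k$ are at least $1/(2N)\ge8\Delta_0$ apart. If $t$ is at least $\Delta_0$ from all of them, (9) and (10) give $U(t)\le\zeta\mu_*$. If $\|t-\theta_k\|<\Delta_0$, every index clean at $t$ satisfies
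$$\big||U_i(t)|-\mu_k|\Psi_i(t-\theta_k)|\big|\le\zeta\mu_* .$$
Hence $U(t)\le(1+\zeta)\mu_k$ there, and $U\ge(1-6\zeta)\mu_k$ at the grid point nearest to $\theta_k$. So there is exactly one group per pulse, and $|\widehat\mu_k/\mu_k-1|\le6\zeta$.

Let $x_k$ be the representative of $t_k-\theta_k$ with $|x_k|<\Delta_0$. Two majorities intersect, so some index $i$ clean at $t_k$ has $|U_i(t_k)|\ge U(t_k)$. For this index,
$$|F(q_ix_k)|\ge|\Psi_i(x_k)|\ge1-7\zeta,\qquad|q_ix_k|<16/B<1/2.$$
For $|z|\le1/2$ we have
$$1-|F(z)|^2=\frac2{B^2}\sum_{a,b=0}^{B-1}\sin^2(\pi(a-b)z)\gtrsim\min(1,B^2z^2).$$
Therefore $W|x_k|\lesssim w\sqrt\zeta=\sqrt{c_0}$, with an implied constant independent of $C_0$. For small $c_0$ it follows that
$$E:=\max_k\max\big(|\widehat\mu_k/\mu_k-1|,\ W|x_k|\big)\le1/50 .$$

*Step 4: refinement.* Suppose that $E\le1/50$, and let $i$ be clean at $\theta_k$. For $m\ne k$, both $t_k-\theta_m$ and $t_k-t_m$ lie within $2E/W$ of $\theta_k-\theta_m$. Since $4Q\cdot2E/W\le1/B$, the bounds (10) hold on the segment between them. Thus
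$$|\mu_m\Psi_i(t_k-\theta_m)-\widehat\mu_m\Psi_i(t_k-t_m)|\le11\cdot2^{-w}\mu_mE.$$
Summing over $m$ and using (9), we obtain
$$|U_{ik}/\mu_k-\Psi_i(x_k)|\le\beta:=(11\cdot2^{-w}E+\varepsilon')/\mu_* .$$

The symmetry $f_a=f_{A-a}$ gives $\Psi_i(x_k)=e(A(q_i-q_i')x_k/2)\,\psi$, where
$$\psi=\sum_{a,b}f_af_b\cos\Big(2\pi\big[(a-\tfrac A2)q_i-(b-\tfrac A2)q_i'\big]x_k\Big)\in[1-12E^2,1].$$
Here we used that the bracket has modulus at most $3W/4$.

Since $Q<q_i-q_i'<3Q$, the phase $\pi A(q_i-q_i')x_k$ has modulus at most $3\pi E/4$, so no wrapping occurs. It differs from $\arg U_{ik}$ by at most $2\beta$. Each clean index therefore estimates $x_k$ within $3\beta/W$, and estimates $\mu_k$ within relative error $12E^2+\beta$. After (4), the new error satisfies
$$E^+\le12E^2+3\beta\le E/2+3\varepsilon'/\mu_*\le1/50 .$$
After $\lceil\log_2L\rceil$ rounds, $E\le1/L+6\varepsilon'/\mu_*$. Finally, $\operatorname{md}_*\le2TE/W\lesssim\Delta E/w$. Together with (9), this gives (6). ∎

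### C. Proofs of the lower bounds

In the first two proofs we take $T=1$, so that $\Omega\subset\mathbb Z$. The law of the data is determined by the covariance. Any prescribed values of $G$ on a finite set are attained by a pulse supported in any given interval, because distinct exponentials are linearly independent there.

*Proof of Theorem V.1(a) and Remark V.2.* Let $f(x)=\sum_{|d|\le D}c_de(dx)$ be nonnegative, with $c_d=0$ for $|d|>D$. Place a pulse of power $f((k+\varphi)/q)$ at $k/q$ for $0\le k<q$, omitting those of power zero. The unnormalized correlation is
$$r_\varphi(n)=q\sum_{d\equiv n\ (\mathrm{mod}\ q)}c_d\,e(d\varphi/q).$$
If $|\Omega|<q/D$, then $\Omega$ misses $D$ consecutive residues modulo $q$. Its elements thus have representatives $\tilde n$ in a set of $q-D$ consecutive integers. For $n,n'\in\Omega$ and $|d|\le D$, the congruence $n-n'\equiv d$ forces $\tilde n-\tilde n'=d$. Consequently,
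$$r_\varphi(n-n')=e(\varphi\tilde n/q)\,\overline{e(\varphi\tilde n'/q)}\,r_0(n-n').\tag{11}$$
Parameter $\varphi$ with $G=1$ therefore gives the same law as parameter $0$ with $G(n)=e(\varphi\tilde n/q)$.

Take $q=S+2$, $D=4$ and
$$f(x)=\prod_{z\in\{0,\,1,\,1/2,\,5/2\}}\sin^2\big(\pi(x-z/q)\big).$$
For $\varphi=0$ the pulses $k=0,1$ are absent. For $\varphi=1/2$ the pulses $k=0,2$ are absent. All other powers lie in $[q^{-8},1]$. The largest gaps modulo one are $3/q$ and $2/q$, and the largest gap changes by at most $2\operatorname{md}_*$. This proves (a).

Now give $G$ independent uniform phases on the grid. By (11), the two configurations yield the same joint law on every set of at most $S/4$ rows. Any procedure that reads at most $S/4$ rows, even adaptively, then has the same output law under both.

For the last claim of Remark V.2, take $q=S\ge3$, $D=1$, $f(x)=2-\cos2\pi x$ and $\varphi=1/2$. If $\{0,1,S\}\subset\Omega$ and $|\Omega|<S$, then (11) applies. The ratio of the two pulse spectra at $0,1,S$ is proportional to $(1,e(1/(2S)),1)$, which is not a linear phase. ∎

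*Proof of Theorem V.1(b).* There are $\gtrsim S/\ln S$ primes in $(S/4,S/2]$. For such a prime $q$, let $\mathcal V_q$ be the set of $n\in\Omega$ that are congruent modulo $q$ to another element of $\Omega$. Each $n$ belongs to at most $|\Omega|\ln\widetilde M/\ln(S/4)$ of these sets. So at most $|\Omega|^3\ln^2\widetilde M/\ln^2(S/4)$ pairs of the sets intersect. For small $c$, there are distinct primes $q,q'$ with $\mathcal V_q\cap\mathcal V_{q'}=\emptyset$.

Place pulses of unit power at $\mathcal T_s=\{s+k/q\}_{0\le k<q}\cup\{k/q'\}_{0\le k<q'}$. The correlation at lag $n$ is
$$q\,e(-ns)\,\mathbf 1_{q\mid n}+q'\,\mathbf 1_{q'\mid n}.$$
Let $G(n)=e(n(s'-s))$ on $\mathcal V_q$ and $G(n)=1$ elsewhere. Since $\mathcal V_q$ and $\mathcal V_{q'}$ are disjoint, $\mathcal T_{s'}$ with this pulse has the same covariance as $\mathcal T_s$ with $G=1$.

Choose $s=1/(2qq')$ and $s'=s/2$. The minimum separations of the two configurations are exactly $s$ and $s'\ge1/S^2$. Minimum separation changes by at most $2\operatorname{md}_*$, so $\operatorname{md}_*\ge s'/2\ge1/(2S^2)$. ∎

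*Proof of Proposition V.3.* The law of the data is determined by a real-analytic map from $(\tau_2,\dots,\tau_S)$ to the $|\Omega|(|\Omega|-1)$ real coordinates of the off-diagonal covariances. Distinct configurations with $\tau_1=0$ have positive distance $\operatorname{md}_*$. Hence this map is injective on the set where the estimator is consistent.

Outside a null set, the map has locally constant rank below $S-1$, so in local coordinates it is a projection. By Fubini's theorem, a measurable set that meets each fiber at most once is null. ∎

## References

[1] M. Kalra and K. Lee, "Stability analysis of resolving pulses of unknown shape from compressive Fourier measurements," in *Proc. SampTA*, 2023.

[2] M. Kalra and K. Lee, "Stable estimation of pulses of unknown shape from multiple snapshots via ESPRIT," *IEEE Trans. Signal Process.*, 2024, arXiv:2308.16265.

[3] Y. Bresler and A. H. Delaney, "Resolution of overlapping echoes of unknown shape," in *Proc. ICASSP*, 1989, pp. 2657–2660.

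[4] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

[5] H. Lawrence, J. Li, C. Musco, and C. Musco, "Low-rank Toeplitz matrix estimation via random ultra-sparse rulers," in *Proc. ICASSP*, 2020, arXiv:1911.08015.

[6] H. Hassanieh, P. Indyk, D. Katabi, and E. Price, "Nearly optimal sparse Fourier transform," in *Proc. STOC*, 2012.

[7] A. Paulraj and T. Kailath, "Direction of arrival estimation by eigenstructure methods with unknown sensor gain and phase," in *Proc. ICASSP*, 1985, pp. 640–643.

[8] M. H. Wieringa, "An investigation of the telescope based calibration methods 'redundancy' and 'self-cal'," *Exp. Astron.*, vol. 2, 1992.

[9] Y. C. Eldar, W. Liao, and S. Tang, "Sensor calibration for off-the-grid spectral estimation," *Appl. Comput. Harmon. Anal.*, vol. 48, pp. 570–598, 2020.

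[10] K. Han, P. Yang, and A. Nehorai, "Calibrating nested sensor arrays with model errors," *IEEE Trans. Antennas Propag.*, vol. 63, no. 11, 2015.

[11] K. N. Ramamohan, S. P. Chepuri, D. F. Comesaña, and G. Leus, "Self calibration of scalar and vector sensor arrays," arXiv:2104.02561, 2021.

[12] P. Borwein and T. Erdélyi, "Littlewood-type problems on subarcs of the unit circle," *Indiana Univ. Math. J.*, vol. 46, 1997.

[13] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
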